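# Completion of Random Low-Rank Matrices From Arbitrary Masks via Reweighted Nuclear Norm Minimization With Near-Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank completion is routinely applied to text masks and rating tables, although the guarantees for exact recovery mostly concern random or specially structured masks. This paper treats every mask. The observations are noiseless, and the matrix has independent, identically distributed row factors and column factors that are independent of the mask. For an $m\times n$ mask, let $k$ be the largest rank at which it determines a generic matrix up to finitely many choices. We give a sequence of fewer than $m+n$ weighted nuclear norm problems that, with high probability, recovers a matrix with Gaussian factors of any rank up to $k/\mathrm{polylog}(m+n)$. No method succeeds above rank $k$. The guarantee extends to unknown factor distributions, with the rank replaced by a bound on the squared length of the whitened factors. It does not depend on the condition number. For rational matrices with a known bound on the bit length, the algorithm runs in polynomial time. We also obtain a cut condition that characterizes $k$ up to a polylogarithmic factor and, in the same factor model, exact prediction of entries under an arbitrary unknown sampling distribution.**

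***Index Terms*—Matrix completion, deterministic masks, weighted nuclear norm, expander graphs, rigidity, recovery guarantees.**

## I. Introduction

This paper considers the noiseless matrix completion problem

$$\min_X\ \mathrm{rank}(X)\quad\text{s.t.}\quad X_{ij}=M_{ij},\ (i,j)\in\Omega, \tag{1}$$

where $M\in\mathbb R^{m\times n}$ has rank $r$ and $\Omega$ is the *mask*. We put $N=m+n$ and view $\Omega$ as a bipartite graph whose vertices are the rows and columns.

The usual approach replaces the rank by the nuclear norm [2] or by a reweighted surrogate. Zhang et al. [1] use a modified Schatten-$p$ norm and study convergence to stationary points. They test their method on products of Gaussian factors, on images under text masks, and on rating data. These tests lead to a question that convergence theory does not answer: *from which masks can a typical low-rank matrix be recovered efficiently?*

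For uniformly random masks and incoherent matrices, the optimal sampling order is now attained by convex [4], [5] and nonconvex [6] methods. Most rows and columns can even be recovered without incoherence [7]. For other masks, the existing theory has two limitations.

- Efficient exact recovery is proved under strong structural assumptions. For example, the mask is regular with a nearly optimal spectral gap [8], or it contains a uniformly random mask [9]. Results for more general masks bound an approximation error [10], [11].
- The algebraic theory [12], [13] applies to all masks, but gives no efficient recovery method for all of them. Following Villányi's proof [15] of the Lovász–Yemini conjecture [14], it was shown in [16] that vertex connectivity of order $r^3$ implies generic uniqueness. On the other hand, when the matrix and the mask are chosen together, completion is hard even for incoherent matrices, under a coloring conjecture [17].

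**TABLE I. Guarantees for several classes of masks**

| Work | Mask | Matrix | Conclusion |
|---|---|---|---|
| [4]–[6] | uniformly random | incoherent | exact recovery |
| [8] | regular, nearly optimal gap | strongly incoherent | exact recovery |
| [10], [11] | deterministic | bounded entries | approximation |
| [16] | connectivity of order $r^3$ | generic | uniqueness |
| This paper | any mask completable at rank $r\,\mathrm{polylog}\,N$ | Gaussian factors | exact recovery |

We address both limitations for the random factor model of Section II-A. The contributions are as follows.

- We introduce a cut condition, called linkage. Every mask that is completable at rank $k\ge5$ is $\lfloor k/5\rfloor$-linked (Proposition 1).
- If the whitened factors have squared length at most $\rho$, then linkage $\rho\,\mathrm{polylog}\,N$ suffices for exact recovery with high probability (Theorem 2). For Gaussian factors, this is within a polylogarithmic factor of the best possible rank *for each individual mask* (Corollary 1).
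- In the same model, $N\rho\,\mathrm{polylog}(N)/\delta$ samples from any fixed distribution on positions predict a new entry exactly, with failure probability at most $\delta+N^{-10}$ (Corollary 3).

Section II formulates the problem and Section III gives the algorithm. Section IV proves the recovery guarantee, Section V gives the applications, and Section VI concludes.

## II. Problem Formulation

### A. The Random Factor Model

We assume

$$M_{ij}=u_i^T\Sigma v_j,\qquad \mathbb E\,u_iu_i^T=\mathbb E\,v_jv_j^T=I_r,\qquad \|u_i\|^2,\|v_j\|^2\le\rho. \tag{2}$$

The $u_i$ are i.i.d., the $v_j$ are i.i.d., the two families are independent, and $\Sigma$ is a fixed invertible matrix. The mask is fixed, so random masks independent of $M$ are covered by conditioning.

The two distributions and $\Sigma$ are unknown, and the means need not vanish. The number $\rho\ge r$ plays the role of rank times incoherence. After rotating the factors, we may assume $\Sigma=\mathrm{Diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. For matrices, $\|\cdot\|$ is the spectral norm.

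### B. Completable and Linked Masks

A mask is *completable at rank* $k\le\min(m,n)$ if a generic rank-$k$ matrix has finitely many rank-$k$ completions. Equivalently [12], [13], for generic $u_i,v_j\in\mathbb R^k$, every solution of

$$\dot u_i^Tv_j+u_i^T\dot v_j=0,\qquad (i,j)\in\Omega, \tag{3}$$

has the form $\dot u_i=B^Tu_i$, $\dot v_j=-Bv_j$ for a single matrix $B$. Let $k(\Omega)$ be the largest such rank, or zero if there is none.

*Definition 1:* For a positive integer $R$, a mask is *$R$-linked* if, for every split of its vertices into $S$ and $S^c$, there are $R\min(|S|,|S^c|,R)$ crossing edges with at most $R$ of them at any vertex. Let $R(\Omega)$ be the largest such $R$, or zero.

For a vertex set $Z$, let $e_Z$ count the crossing edges that avoid $Z$. By the max-flow min-cut theorem, the mask is $R$-linked exactly when

$$|Z|+e_Z/R\ge\min(|S|,|S^c|,R)\quad\text{for all }S,Z. \tag{4}$$

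The next proof moves one side of a cut rigidly, in the spirit of [14].

*Proposition 1:* A mask completable at rank $k\ge5$ is $\lfloor k/5\rfloor$-linked.

*Proof:* Put $R=\lfloor k/5\rfloor$. Every vertex has degree at least $k$, since otherwise its factor could move along a line orthogonal to the factors of its neighbors.

Suppose that one side, say $S$, has fewer than $0.6k$ rows and fewer than $0.6k$ columns. Each vertex of $S$ then has at least $2R$ crossing edges. Either $|Z|\ge R$, or each vertex of $S\setminus Z$ has at least $R$ crossing edges avoiding $Z$. Both cases give (4).

Otherwise, define

$$\mathcal N(S)=\{B:\ B^Tu_i=0,\ Bv_j=0\text{ for all }i,j\in S\}.$$

Both $\mathcal N(S)$ and $\mathcal N(S^c)$ have dimension at most $0.4k^2$. The matrices $B$ with $u_i^TBv_j=0$ on all crossing edges form a space of dimension at least $k^2-k|Z|-e_Z$. Applying such a $B$ on $S$ and zero on $S^c$ solves (3), so completability gives $B\in\mathcal N(S)+\mathcal N(S^c)$. Hence $k|Z|+e_Z\ge k^2/5$, which implies (4). ■

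The ordinary nuclear norm can fail on highly linked masks. Let $m=n$ and observe the first $k<n/4$ rows and columns. This mask is completable at rank $k$. A rank-one sign matrix has nuclear norm $n$, while filling in zeros gives nuclear norm at most $2\sqrt{kn}<n$.

### C. The Weighted Subproblem

We recover $M$ block by block. Each step is described by a *scheme*.

A scheme has row nodes $x$ and column nodes $y$. A row node is a set of rows, declared either *single* (one row) or a *group*. Nodes may overlap, but each row has at most one single node. A *row slot* is a pair $\alpha=(x,i)$ with $i\in x$, and we write $u_\alpha=u_i$. The same conventions apply to columns.

An edge $e=(x,i,y,j)$ joins a row slot to a column slot and has weight $w_e>0$. Every slot lies on an edge, and $\sum_e w_e=1$. Let $\pi_\alpha$ and $\pi_x$ be the total weights at a slot and at a node. For the edges at $x$, put $P_x(e)=w_e/\pi_x$, with marginals $P_x(i)$, $P_x(j)$ and $P_x(i,j)$. Define $P_y$ likewise, and put

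$$W_{xy}=\sum_{e\text{ joining }x,y}\sqrt{P_x(e)P_y(e)}.$$

The top singular value of $W$ is one, with singular vectors $(\sqrt{\pi_x})$ and $(\sqrt{\pi_y})$.

*Definition 2:* A nonnegative vector is *flat* if its sum is at most one and its entries are at most $1/D$. Nonnegative edge weights are *doubly flat* if their row and column marginals are flat and every pair $(i,j)$ has mass at most $1/D^2$. A scheme is *$D$-regular* if:

1. the marginals $j\mapsto P_x(j)$ and $i\mapsto P_y(i)$ are flat for all nodes;
2. the edge distribution of every group is doubly flat;
3. $\sigma_2(W)\le1-\gamma$, where $\gamma=c_0/\log^2N$ and $c_0$ is a small absolute constant;
4. each side has at most $N^2$ slots, and $w_e\ge N^{-5}$.

Suppose that $M_{ij}$ is known on every edge. Suppose also that for each row group we know $\mathcal U_x=\{(u_i^Tz)_{i\in x}:z\in\mathbb R^r\}$, and likewise $\mathcal V_y$ for each column group. For $X$ indexed by slots, the subproblem is

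$$\begin{aligned}\min_X\quad&\big\|(\sqrt{\pi_\alpha\pi_\beta}\,X_{\alpha\beta})\big\|_*\\ \text{s.t.}\quad&X_e=M_{ij}\ \text{ for every edge }e=(x,i,y,j),\\&\text{the columns of }X_{x,:}\text{ lie in }\mathcal U_x\text{ for every row group }x,\\&\text{the rows of }X_{:,y}\text{ lie in }\mathcal V_y\text{ for every column group }y.\end{aligned} \tag{5}$$

This formulation draws on three earlier ideas.

- Weighting by marginals is taken from [18]. Here the edge weights are designed anew at each step.
- The weights $(\sigma+\epsilon)^{p-1}$ of [1] become infinite outside the current singular subspaces as $\epsilon\to0$. The subspace constraints impose this limit separately on each recovered block. Our algorithm is not the iteration of [1].
- Joining rigid patches is familiar in network localization [19]. Here the patches need not overlap, and two of them may be joined by a single observation.

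## III. The Optimization Algorithm

We first record a form of the standard expander decomposition [20]. The *gap* of a graph is the second smallest eigenvalue of its normalized Laplacian.

*Proposition 2:* Given a loopless multigraph with $q\ge1$ edges, one can find in polynomial time a connected subgraph with at least one edge and gap at least $c/\log^2(2q)$, in which every node keeps at least a quarter of its degree. Here $c>0$ is absolute.

*Proof:* Put $\phi=1/(8\log_2 2q)$. Delete any node that has less than a quarter of its original degree. In each component, Cheeger's inequality either certifies gap at least $\phi^2/4$ or finds a cut of conductance at most $\phi$. Delete the edges of such a cut, and repeat both operations.

Node deletions remove at most $q/2$ edges. For a cut, charge $\phi$ to each half-edge on the side of smaller volume. Each half-edge is charged at most $\log_2 2q$ times, so cuts remove at most $q/4$ edges. Thus some component retains an edge. ■

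Fix $R\le\min(m,n)$. We maintain a partition of the vertices into singletons and *clusters*, starting with singletons. Each cluster has at least $R/8$ vertices. It is assigned a block $I\times J$, with $|I|,|J|\ge R/8$, that includes its rows and columns. Blocks may overlap. While every part $S$ has $|S^c|\ge R/2$, we perform the following *merge*.

1. Each singleton chooses $R$ mask edges. Each cluster chooses, by maximum flow, $\lceil R^2/8\rceil$ mask edges leaving it, with at most $R$ at any vertex. The outside endpoint of a chosen edge is its *head*. A vertex in a cluster is a *hub* if it is the head of at least $5R$ chosen edges.
2. Form a multigraph with one node per part and one extra node per hub. A chosen edge joins the part that chose it to its head, if the head is a hub, and otherwise to the part containing its head. Apply Proposition 2 to obtain a subgraph $\Gamma$.
3. Make the singletons and hubs of $\Gamma$ single nodes, and give the edges of $\Gamma$ weight one. Replace a cluster of degree $d$ in $\Gamma$ by a row group $I$ and a column group $J$, which inherit its edges. Join these two groups by all pairs in $I\times J$, with equal weights of total $d$. Combine parallel edges and normalize. This is the scheme.
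4. Unite the parts occurring in $\Gamma$ into a new cluster. Its block consists of all rows and columns of the scheme.

*Proposition 3:* If $\Omega$ is $R$-linked, Step 1 is always possible. Whenever Step 1 is possible, the scheme is $(R/200)$-regular, at least two parts are united, and the stated size bounds are preserved.

*Proof:* The first assertion follows from Definition 1 and the size bounds.

In $\Gamma$, singletons, hubs and clusters have degrees at least $R/4$, $5R/4$ and $R^2/32$, respectively. A mask edge is chosen at most twice. Thus a single node gives mass at most $8/R$ to each opposite vertex.

Among the edges at a cluster node, a vertex inside the cluster occurs at most $6R$ times, and a vertex outside occurs at most $2R$ times. Both groups have weight at least $d$. Their vertex masses are therefore at most $6R/d+8/R\le200/R$, and their pair masses are at most $2/d+64/R^2\le128/R^2$. This proves conditions 1 and 2 of Definition 2.

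Before normalization, all weights are at least $N^{-2}$ and their sum is at most $2N^2$. There are at most $N/2$ clusters. This gives condition 4.

For condition 3, let $f$ be a function on the nodes of the scheme. Define $g$ on $\Gamma$ by giving each cluster the value of its row group. Let $\mathcal E$ be the weighted sum of squared edge differences, and let $\mathrm{Var}$ be the degree-weighted sum of squared deviations from the mean, both before normalization. Since the two groups are joined with weight $d$,

$$\mathcal E(g)\le3\mathcal E(f),\qquad \mathrm{Var}(f)\le6\,\mathrm{Var}(g)+4\mathcal E(f).$$

So the gap decreases by at most a constant factor. The new graph is bipartite, and condition 3 follows.

An edge of $\Gamma$ that does not end at a hub joins two parts. A hub has more than $R$ edges, of which at most $R$ come from one part. Hence at least two parts are united.

The size bounds are inherited if $\Gamma$ contains a cluster. Otherwise every node has at least $R/8$ distinct neighbors, which bounds both sides of the block. Moreover, the neighbors of a hub, or of any node if there is no hub, are all singleton parts. This bounds the size of the new cluster. ■

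---

**Algorithm 1** Completion from an arbitrary mask

**Input:** $\Omega$ and the observed entries.

**Plan:** For $R=\min(m,n),\dots,1$, run merges until some part has $|S^c|<R/2$. Keep the largest $R$ for which Step 1 never fails. Abort if there is none.

**For** each scheme in the plan, in order:

- take $\mathcal U_x$ and $\mathcal V_y$ to be the column and row spaces of the corresponding recovered blocks;
- solve (5) and record the new block.

**Finish:** Compute a rank factorization of the last block. For each row or column outside it, solve for its factor from its observed entries against the block's columns or rows.

**Output:** The product of the two factors.

---

The plan depends only on $\Omega$ and has fewer than $N$ steps.

## IV. Recovery Analysis

*Theorem 1:* There is an absolute constant $C_1$ with the following property. Assume (2), and fix a $D$-regular scheme with $D\ge C_1\rho\log^{C_1}N$. With probability at least $1-N^{-12}$, the true slot matrix $X^*$ is the unique solution of (5). Moreover, the objective at any feasible $X$ exceeds the minimum by at least $N^{-15}\max_{\alpha,\beta}|X_{\alpha\beta}-X^*_{\alpha\beta}|$.

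*Theorem 2:* There is an absolute constant $C$ with the following property. Assume (2), and let $\Omega$ be any mask with

$$R(\Omega)\ge C\rho\log^CN.$$

Then Algorithm 1 returns $M$ with probability at least $1-N^{-10}$. If the entries of $M$ are fractions with numerators and denominators bounded by $2^b$, and $b$ is given, the algorithm can be implemented in time polynomial in $N$ and $b$.

We construct a dual certificate by successive corrections, as in the golfing scheme of Gross [3]. Golfing normally uses fresh random entries at each step. Our entries are fixed, so we use fresh *rows and columns*, and route the remaining error through them by a matrix-valued flow.

Put $\varepsilon=\sqrt{\rho/D}$, $\xi_i=u_iu_i^T-I$ and $\zeta_j=v_jv_j^T-I$. The notation $\tilde O$ hides constants and powers of $\log N$ that do not depend on $C_1$. By taking $C_1$ large, we can therefore make each $\tilde O(\varepsilon)$ smaller than any prescribed inverse polylogarithm. Also $\rho\le D\le N$, so $N$ is large.

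"With high probability" (w.h.p.) means with failure probability at most $N^{-c}$ for any prescribed constant $c$. We use polynomially many such events. Each statement about rows also holds for columns.

### A. Concentration Estimates

Assign to each index $e$ a block row, a block column, numbers $a_e,b_e\ge0$ and a matrix $G_e$. Let $A$ be the block matrix obtained by adding $\sqrt{a_eb_e}\,G_e$ at the assigned positions. Cauchy–Schwarz, applied to the bilinear form of $A$, gives the Schur test

$$\|A\|^2\le\Big(\max_{\text{block rows}}\sum a_e\Big)\Big(\max_{\text{block columns}}\Big\|\sum b_eG_e^TG_e\Big\|\Big). \tag{6}$$

We also use the matrix Bernstein inequality [21]. If $X_i$ are independent centered matrices of polynomial size with $\|X_i\|\le a$, then w.h.p.

$$\Big\|\sum X_i\Big\|=\tilde O\Big(a+\Big\|\sum\mathbb EX_iX_i^T\Big\|^{1/2}+\Big\|\sum\mathbb EX_i^TX_i\Big\|^{1/2}\Big).$$

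*Lemma 1:* For deterministic coefficients of polynomial size, the following hold w.h.p.

(a) We have

$$\Big\|\sum_i(I\otimes\xi_i)Z_i\Big\|=\tilde O\Big(\sqrt\rho\,\Big\|\sum Z_iZ_i^T\Big\|^{1/2}+\sqrt\rho\,\Big\|\sum Z_i^TZ_i\Big\|^{1/2}+\rho\max_i\|Z_i\|\Big).$$

In particular, $\|\sum\omega_i\xi_iG_i\|=\tilde O(\varepsilon)$ if $\omega$ is flat and $\|G_i\|\le1$.

(b) If $\|\sum Z_i^TZ_i\|\le1$ and $\|Z_i\|^2\le1/D$, then $\|\sum Z_i^T(I\otimes\xi_i)Z_i\|=\tilde O(\varepsilon)$.

(c) Let each index $e$ carry labels $(x,i,y,j)$. Suppose that $(a_e)$ is doubly flat at each $x$, that $(b_e)$ is doubly flat at each $y$, and that $\|F_e\|\le1$. Then the matrix with $(x,y)$ blocks

$$\sum_e\sqrt{a_eb_e}\,\big(u_iu_i^TF_ev_jv_j^T-F_e\big)$$

has norm $\tilde O(\varepsilon)$. In particular, for each group $x$,

$$\Big\|\sum_eP_x(e)\big(u_iu_i^TF_ev_jv_j^T-F_e\big)\Big\|=\tilde O(\varepsilon). \tag{7}$$

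*Proof:* We have $\|\xi_i\|\le\rho$ and $\mathbb E\xi_i^2\preceq\rho I$. Since the $\xi_i$ are identically distributed, the first variance in (a) is

$$\mathbb E\,(I\otimes\xi_1)\Big(\sum Z_iZ_i^T\Big)(I\otimes\xi_1)\preceq\rho\Big\|\sum Z_iZ_i^T\Big\|I.$$

The second is at most $\rho\sum Z_i^TZ_i$. In (b), the summands and the variance have norm at most $\rho/D$. Bernstein's inequality proves both parts.

For (c), expand the bracket as $\xi_iF_e+F_e\zeta_j+\xi_iF_e\zeta_j$. Remove the random factors one at a time by (a) and its transpose, conditioning on the $v_j$ first in the last term. This is the usual iteration for a decoupled chaos [22].

The three terms in (a) treat the index $i$ in three ways. They append it to the column label, append it to the row label, or fix it, at costs $\sqrt\rho$, $\sqrt\rho$ and $\rho$. The same holds for $j$. Apply (6) to each resulting deterministic matrix. By double flatness, an appended index contributes $1/D$ to one factor in (6), and a fixed index contributes $1/D$ to both. Each random factor therefore contributes $\tilde O(\varepsilon)$ or $\tilde O(\varepsilon^2)$ to the norm.

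For (7), use a single block and $a=b=P_x$. ■

The row and column marginals of $w$ are averages of flat vectors, so they are flat. In particular, $\pi_x\le1/D$ for single nodes. Let $U$ and $V$ have rows $\sqrt{\pi_\alpha}\,u_\alpha^T$ and $\sqrt{\pi_\beta}\,v_\beta^T$. Lemma 1(a) gives, w.h.p.,

$$U^TU=I+\tilde O(\varepsilon),\qquad S_x:=\sum_iP_x(i)u_iu_i^T=I+\tilde O(\varepsilon) \tag{8}$$

for every row group $x$.

### B. Stresses and Their Norms

Let $\Pi_1$ be the block diagonal projector that is the identity on single row nodes, and projects onto the range of $U_{x,:}$ on each group $x$. Define $\Pi_2$ likewise. In weighted coordinates, the true matrix is $U\Sigma V^T$. The feasible directions of (5) are the matrices $H=\Pi_1H\Pi_2$ that vanish on the edges.

A *stress* is a real array $s=(s_{\alpha\beta})$. An *edge stress* is a stress supported on the edges. Put

$$Y(s)=\Pi_1\big(s_{\alpha\beta}/\sqrt{\pi_\alpha\pi_\beta}\big)\Pi_2.$$

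For an edge stress, $Y(s)$ is orthogonal to every feasible direction.

For a slot $\alpha$, let $g_\alpha$ be the scalar $1$ in a single node, and the slot's factor vector in a group. Let $\hat Y(s)$ have $(x,y)$ blocks

$$(\pi_x\pi_y)^{-1/2}\sum_{\alpha\in x,\ \beta\in y}s_{\alpha\beta}\,g_\alpha g_\beta^T.$$

In the orthonormal bases $U_{x,:}(\pi_xS_x)^{-1/2}$ and their column analogues, $Y(s)$ is $\hat Y(s)$ with its group rows and columns multiplied by $S_x^{-1/2}$ and $S_y^{-1/2}$. Thus $\|Y(s)\|\le2\|\hat Y(s)\|$ on the event (8).

*Lemma 2:* The following hold w.h.p.

(a) Let deterministic vectors $z_e$ be given on the edges whose row node is single, and put $z_e=0$ on the other edges. Suppose that

$$\Big\|\sum_{e\text{ at }y}P_y(e)z_ez_e^T\Big\|\le1,\qquad \Big\|\sum_{e\text{ at }(y,j)}P_y(e)z_ez_e^T\Big\|\le\frac1D, \tag{9}$$

the first for all column nodes and the second for all slots of column groups. Then $s_e=w_ez_e^Tv_j$ satisfies $\|\hat Y(s)\|=O(1)$.

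(b) For deterministic $F_e$ with $\|F_e\|\le1$, the stress $s_e=w_eu_i^TF_ev_j$ satisfies $\|\hat Y(s)\|=O(1)$.

(c) For $s^0_e=w_eu_i^Tv_j$, both $\sigma_{r+1}(\hat Y(s^0))$ and $\|Y(s^0)-UV^T\|$ are at most $1-\gamma+\tilde O(\varepsilon)$.

*Proof:* (a) Let $Z$ have blocks $\sum_e\sqrt{P_x(e)P_y(e)}\,z_e^T$. By (6), $\|Z\|\le1$.

On group columns, $\hat Y(s)-Z$ is linear in the $\zeta_j$. Appending $j$ to either label gives norm at most $D^{-1/2}$ by (6), and fixing $j$ gives norm at most $D^{-1}$. By Lemma 1(a), this difference has norm $\tilde O(\varepsilon)$.

A single column $y=\{j\}$ of $\hat Y(s)$ equals $Z_yv_j$, where $Z_y$ is the corresponding block column of $Z$. Here $\|Z_y\|^2\le1/D$ by (6). Lemma 1(b) bounds the sum of $Z_yv_jv_j^TZ_y^T$ over single columns by $O(1)$.

(b) By Lemma 1(b), the vectors $z_e=F_e^Tu_i$ satisfy (9) up to a factor two. Indeed, take $Z_i$ to be the stack of the relevant matrices $\sqrt{P_y(e)}F_e$, multiplied by $\sqrt D$ for the second bound. Conditioning on the $u_i$, part (a) handles the single rows. Its transpose handles the remaining blocks in single columns. Lemma 1(c) and (6) handle the blocks between groups.

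(c) Let $J_1$ be block diagonal, with block $u_i^T$ at a single node $\{i\}$ and $I_r$ at a group. Define $J_2$ likewise. The estimates just made show that

$$\hat Y(s^0)=J_1(W\otimes I)J_2^T+\tilde O(\varepsilon).$$

Put $W'_{xy}=W_{xy}-\sqrt{\pi_x\pi_y}$, so that $\|W'\|\le1-\gamma$. For single $x$,

$$\sum_y(W'_{xy})^2\le\sum_yW_{xy}^2\le1/D,$$

and the same holds for single columns. If $x$ and $y$ are both single, then $|W'_{xy}|\le1/D$.

Now let $Z=J_1(W'\otimes I)$. Lemma 1(b) gives $\|Z\|^2\le(1-\gamma)^2+\tilde O(\varepsilon)$. For single $y$, the vector $D(W'_{xy})^2$, indexed by single $x$, is flat. Hence $\|Z_y\|^2\le2/D$ by Lemma 1(a). Applying Lemma 1(b) to the $v_j$ gives

$$\|ZJ_2^T\|^2\le(1-\gamma)^2+\tilde O(\varepsilon).$$

The removed term $J_1((W-W')\otimes I)J_2^T$ has rank at most $r$. By (8), it represents $UV^T$ in the bases above up to $\tilde O(\varepsilon)$. Both claims follow. ■

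### C. Routing Through Fresh Rows and Columns

Put $L=\lceil20\log_2N\rceil$ and $K=L(L+3)$. We divide the vertices into $K$ *layers*. A node is *active* for layer $t$ if it is a group, or a single node in that layer.

*Lemma 3:* There is a deterministic division into layers with the following properties.

(a) Each flat marginal in Definition 2, and each vertex marginal of $w$, gives every layer mass $1/K+\tilde O(\varepsilon)$. Each group gives every pair of a row layer and a column layer mass $1/K^2+\tilde O(\varepsilon)$.

(b) Let matrices $Q_x,Q_y$ on the active nodes of layer $t$ satisfy $\sum_x\pi_xQ_x=\sum_y\pi_yQ_y$. There are matrices $F_e$, linear in $Q$ and supported on the edges with both vertices in layer $t$, such that

$$\sum_eP_x(e)F_e=Q_x,\qquad \sum_eP_y(e)F_e=Q_y$$

at all active nodes, and $\max\|F_e\|=\tilde O(\max\|Q\|)$.

*Proof:* Choose the layers independently and uniformly. Apply Lemmas 1 and 2 in dimension one, with factors equal to $\sqrt K$ times the indicator of a layer. Lemma 1(a) and (7) give (a).

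Let $\pi^t$ be the weighted degrees in the graph of edges inside layer $t$. Up to factors $1+\tilde O(\varepsilon)$, they equal $\pi_x/K$ at active single nodes and $\pi_x/K^2$ at groups. The normalized adjacency matrix of this graph is therefore the one-dimensional $\hat Y(s^0)$, up to diagonal factors $1+\tilde O(\varepsilon)$. By Lemma 2(c), its second singular value is at most $1-\gamma/2$. Fix a division for which all these statements hold.

Let $P^t$ be the random walk on this graph. Put $f_x=\pi_xQ_x/\pi_x^t$ and $f_y=-\pi_yQ_y/\pi_y^t$. This function has stationary mean zero. Set

$$\Phi=\frac12\sum_{l\ge0}\Big(\frac{I+P^t}2\Big)^lf.$$

All stationary masses are at least $N^{-5}/2$. Hence, at each node, term $l$ has norm at most $\min\{1,N^3(1-\gamma/4)^l\}\max\|f\|$. It follows that $\max\|\Phi\|=\tilde O(\max\|Q\|)$. Since $(I-P^t)\Phi=f$, we may take $F_e=\Phi_x-\Phi_y$. ■

The *load* $\Lambda(s)$ of a stress consists of a vector at each single node and a matrix at each group. On the row side,

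$$z_i=\frac1{\pi_x}\sum_\beta s_{(x,i)\beta}\,v_\beta\quad(x=\{i\}\text{ single}),\qquad B_x=\frac1{\pi_x}\sum_{\alpha\in x,\ \beta}s_{\alpha\beta}\,u_\alpha v_\beta^T\quad(x\text{ a group}).$$

On the column side, $z_j=\pi_y^{-1}\sum_\alpha s_{\alpha(y,j)}u_\alpha$ and $B_y=\pi_y^{-1}\sum_{\alpha,\,\beta\in y}s_{\alpha\beta}u_\alpha v_\beta^T$. A vertex without a single node has $z=0$. Summing $s_{\alpha\beta}u_\alpha v_\beta^T$ in two ways gives the balance law

$$\sum_{\text{single }x}\pi_xu_iz_i^T+\sum_{\text{groups }x}\pi_xB_x=\sum_{\text{single }y}\pi_yz_jv_j^T+\sum_{\text{groups }y}\pi_yB_y. \tag{10}$$

For vectors indexed by rows, define

$$|z|^2=\max_\omega\Big\|\sum_i\omega_iz_iz_i^T\Big\|.$$

The maximum is over the flat vectors $\omega_i=P_y(i)$ for column nodes $y$, and $\omega_i=DP_y(i,j)$ for slots $(y,j)$ of column groups. By Lemma 1(b), matrices $G_i$ independent of the row factors satisfy, w.h.p.,

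$$|(G_iu_i)_i|\le2\max_i\|G_i\|. \tag{11}$$

Let $\|\Lambda(s)\|$ be the largest of $|(z_i)|$, $|(z_j)|$ and the spectral norms of the group matrices.

Let $\mathcal P_T$ be the orthogonal projector onto $T=\{UA^T+BV^T\}$, the tangent space at the true matrix. The block of $Y(s)V$ at $x$ is $\sqrt{\pi_x}z_i^T$ for a single node. For a group it is $\sqrt{\pi_x}S_x^{-1/2}B_x$, in the basis above. Also $\sum_{\text{single }x}\pi_x\|z_i\|^2\le r|z|^2$, by averaging over the column nodes. With (8), this gives

$$\|\mathcal P_TY(s)\|_F=O(\sqrt r)\,\|\Lambda(s)\|. \tag{12}$$

A random stress *avoids* a set of layers if it is a function of the factors outside these layers, and vanishes on every pair of slots with a vertex in them.

*Lemma 4:* If $s$ avoids a set of $L$ layers, there is an edge stress $s'$ such that, w.h.p.,

$$\|\Lambda(s-s')\|\le2^{-L}\|\Lambda(s)\|,\qquad \|Y(s')\|=\tilde O(\|\Lambda(s)\|).$$

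*Proof:* It suffices to halve the load using one avoided layer $t$, by a correction that avoids the others and obeys the second bound. Condition on all factors outside layer $t$. By (11), we may assume that these factors have $|u|,|v|\le2$. The load is now deterministic, and it vanishes at the single nodes of layer $t$. Normalize it to have norm one.

*First correction.* For a single row node $x=\{i\}$, let $\bar z_i$ be $z_i$ divided by the mass that $j\mapsto P_x(j)$ gives to layer $t$. Then $|\bar z|\le2K$. On each edge from $x$ whose column $j$ is in layer $t$, place the stress $w_e\bar z_i^Tv_j$. Summing over these edges, put

$$A_y=\sum_eP_y(e)u_i\bar z_i^T.$$

Cauchy–Schwarz gives $\|A_y\|\le4K$. Also $\sum_y\pi_yA_y=\sum_{\text{single }x}\pi_xu_iz_i^T$. The load of this correction is:

- $z_i+\sum_{j\text{ in layer }t}P_x(j)\zeta_j\bar z_i$ at a single row node;
- $A_yv_j$ at an active single column node;
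- $A_y+\sum_eP_y(e)u_i\bar z_i^T\zeta_j$ at a column group.

We claim that both fluctuation terms have load norm $\tilde O(\varepsilon)$.

For the first, fix $\omega$. We must bound $\|\sum_j\zeta_jZ_j\|$, where $Z_j$ has columns $\sqrt{\omega_i}P_x(j)\bar z_i$, indexed by the single nodes $x=\{i\}$. Since $P_x(j)\le1/D$ and $\sum_jP_x(j)^2\le1/D$,

$$\Big\|\sum Z_jZ_j^T\Big\|,\quad\Big\|\sum Z_j^TZ_j\Big\|,\quad\max_j\|Z_j\|\ =\ \tilde O(1/D). \tag{13}$$

For the second, write the coefficient of $\zeta_j$ as $Z_j=G_j^TG'_j$. Here $G_j$ and $G'_j$ have rows $\sqrt{P_y(e)}u_i^T$ and $\sqrt{P_y(e)}\bar z_i^T$, for the edges in question at $(y,j)$. The definition of $|\cdot|$ gives $\|G_j\|^2=\tilde O(1/D)$ and $\|\sum G_j^TG_j\|=\tilde O(1)$, and likewise for $G'_j$. So (13) holds again. In both cases, Lemma 1(a) proves the claim.

Make the symmetric correction from the single column nodes. It defines $A_x=\sum_eP_x(e)\bar z_jv_j^T$ at the active row nodes.

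*Second correction.* Put $Q=B-A$ at groups and $Q=-A$ at active single nodes. By (10), $\sum\pi_xQ_x=\sum\pi_yQ_y$. Take $F_e$ from Lemma 3(b), and add the stress $w_eu_i^TF_ev_j$. Under our conditioning, the $F_e$ are deterministic and have norm $\tilde O(1)$.

At a group, this correction has load $Q+\tilde O(\varepsilon)$ by (7). At an active single row node, its load is

$$Q_x^Tu_i+\Big(\sum_eP_x(e)\zeta_jF_e^T\Big)u_i.$$

The matrix in parentheses has norm $\tilde O(\varepsilon)$ by Lemma 1(a), and is independent of the row factors in layer $t$. By (11), the second term has load norm $\tilde O(\varepsilon)$. The same holds for columns.

After both corrections are subtracted from $s$, only these fluctuations remain in the load. Their total norm is $\tilde O(\varepsilon)\le1/2$. By Lemma 2(a) and (b), the corrections have $\|Y\|=\tilde O(1)$. They involve only the old load, the single nodes that carry it, and layer $t$. Hence they avoid the other layers. ■

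### D. The Dual Certificate

The certificate must match the polar factor $E$ of $U\Sigma V^T$, that is, the product of its left and right singular frames. This matrix depends on every layer, so Lemma 4 does not apply directly. The next lemma splits it into terms that each depend on few layers, with bounds independent of $\Sigma$.

*Lemma 5:* W.h.p., $E=U\big(I+\sum_{\nu\ne0}\Delta_\nu\big)V^T$, where $\nu$ ranges over $\mathbb Z_{\ge0}^K$. Each $\Delta_\nu$ depends only on the layers in the support of $\nu$, and $\|\Delta_\nu\|\le2\theta^{|\nu|}$ with $\theta=\tilde O(\varepsilon)$.

*Proof:* Define the Schur multiplier

$$\mathcal S(Z)_{ab}=\frac{\sigma_b}{\sigma_a+\sigma_b}Z_{ab}.$$

Its norm is at most some $h=O(\log2r)$ with $h\ge1$, by a standard argument [23]. The matrix $\min(\sigma_a,\sigma_b)/(\sigma_a+\sigma_b)$ is positive semidefinite with diagonal $1/2$, so its multiplier $\mathcal S_0$ has norm $1/2$. The map $\mathcal S$ agrees with $\mathcal S_0$ on and above the diagonal, and with $\mathrm{Id}-\mathcal S_0$ below it. Triangular truncation has norm $O(\log2r)$, by dyadic splitting.

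For complex symmetric $\Theta_1,\Theta_2$ of norm at most $1/(100h^2)$, the map

$$G\mapsto\mathcal S\big(\Theta_2-GG^T-(I+G)\Theta_1(I+G)^T\big)$$

is a contraction of the ball $\|G\|\le1/(10h)$. Its fixed point is holomorphic in $(\Theta_1,\Theta_2)$. At the fixed point, $\Sigma(I+G)$ is symmetric and

$$(I+G)(I+\Theta_1)(I+G)^T=I+\Theta_2.$$

Thus $\Psi=(I+\Theta_1)^{-1}(I+G)^{-1}$ is holomorphic, has norm at most two, and equals $I$ at the origin.

Now take $\Theta_1=U^TU-I$ and $\Theta_2=V^TV-I$. The matrices $\Sigma(I+\tau G)$, $0\le\tau\le1$, are real, symmetric and invertible, so they are positive definite. The last identity shows that $U\Sigma(I+G)U^T$ is the positive square root of $(U\Sigma V^T)(U\Sigma V^T)^T$. Hence $E=U\Psi V^T$.

Split $\Theta_1=\sum_\alpha\pi_\alpha\xi_\alpha$ and $\Theta_2=\sum_\beta\pi_\beta\zeta_\beta$ by layers. Each piece has norm $\tilde O(\varepsilon)$ by Lemma 1(a). Multiply the pieces of layer $t$ by a complex variable $\tau_t$. Then $\Psi$ is holomorphic and bounded by two on a polydisc of radius $1/\theta$, with $\theta=\tilde O(\varepsilon)$. Let $\Delta_\nu$ be its Taylor coefficients. Cauchy's estimate gives the bound, and setting all $\tau_t=1$ gives the expansion. ■

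*Proof of Theorem 1:* Arrange the layers in $L+3$ batches of $L$ layers. The stress $s^*_{\alpha\beta}=\pi_\alpha\pi_\beta u_\alpha^T\Psi v_\beta$ satisfies $Y(s^*)=E$. We split $s^*-s^0$ into pieces that each avoid a batch.

First restrict $(\pi_\alpha\pi_\beta-w_{\alpha\beta})u_\alpha^Tv_\beta$ to a row layer $t$ and a column layer $t'$, where $w_{\alpha\beta}=0$ off the edges. This piece avoids some batch. At a single row node in layer $t$, its load is

$$\Big(\sum_{\beta\text{ in layer }t'}\pi_\beta v_\beta v_\beta^T-\sum_{j\text{ in layer }t'}P_x(j)v_jv_j^T\Big)u_i.$$

Both sums are $I/K+\tilde O(\varepsilon)$, by Lemmas 1(a) and 3(a). At a group, the product term and the edge term both contribute $I/K^2+\tilde O(\varepsilon)$, by the same lemmas and (7). With (11), the piece has load norm $\tilde O(\varepsilon)$.

Next consider the $\Delta_\nu$ with $1\le|\nu|\le L$. There are at most $K^l$ indices of degree $l$, so these norms sum to $\tilde O(\varepsilon)$. For fixed $t,t'$, assign each $\nu$ to the first batch disjoint from its support and from $t,t'$. Such a batch exists because at most $L+2$ batches are excluded.

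Let $\Delta$ be the sum assigned to one batch. The stress $\pi_\alpha\pi_\beta u_\alpha^T\Delta v_\beta$, restricted to layers $t,t'$, avoids that batch. Its load norm is $O(\|\Delta\|)$, by (8) and $|u|,|v|\le2$. This bound needs no independence, since the same $\Delta$ occurs at every node.

The terms with $|\nu|>L$ contribute at most $O(\sqrt r\,2^{-L})$ to $E$ in Frobenius norm.

Apply Lemma 4 to each of the $\tilde O(1)$ pieces, and add the resulting edge stresses to $s^0$. By (12) and Lemma 2(c), we obtain a matrix $Y$, orthogonal to all feasible directions, with

$$\|\mathcal P_TY-E\|_F\le N^{-19},\qquad \|\mathcal P_{T^\perp}Y\|\le1-\gamma/2. \tag{14}$$

It remains to control the tangent part of a feasible direction $H$. For a pair of slots, let $s$ have the single nonzero entry $s_{\alpha\beta}=\sqrt{\pi_\alpha\pi_\beta}$. It avoids a batch and has load norm at most $\rho N^5\le N^6$. With $s'$ from Lemma 4,

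$$|H_{\alpha\beta}|=|\langle Y(s-s'),H\rangle|\le N^{-13}\|H\|_F+N^7\|\mathcal P_{T^\perp}H\|_*.$$

There are at most $N^4$ pairs. Therefore $\|H\|_F\le2N^9\|\mathcal P_{T^\perp}H\|_*$ for all feasible directions simultaneously. The subgradient inequality and (14) now give

$$\begin{aligned}\|U\Sigma V^T+H\|_*-\|U\Sigma V^T\|_*&\ge\langle E-Y,H\rangle+\|\mathcal P_{T^\perp}H\|_*\\&\ge\tfrac\gamma2\|\mathcal P_{T^\perp}H\|_*-N^{-19}\|H\|_F\\&\ge N^{-10}\|H\|_F.\end{aligned}$$

Since $\sqrt{\pi_\alpha\pi_\beta}\ge N^{-5}$, the theorem follows. ■

### E. Recovery of the Whole Matrix

*Proof of Theorem 2:* By Proposition 3, the plan uses some $R\ge R(\Omega)$, and its schemes are $(R/200)$-regular. They depend only on $\Omega$, so Theorem 1 applies to all of them by a union bound.

By (8), the row factors and the column factors of every block span $\mathbb R^r$. A correctly recovered block therefore supplies the true spaces $\mathcal U_x$ and $\mathcal V_y$, as well as the values on the edges added in Step 3. By induction, every block is recovered correctly.

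The first merge verifies that every vertex has degree at least $R$. Each vertex outside the last block thus has at least $R/2$ neighbors in it. By Lemma 1(a), the factors of these neighbors span $\mathbb R^r$ w.h.p. The final linear systems then determine all remaining factors. The total failure probability is at most $N^{-10}$.

For rational input, (5) minimizes an efficiently approximable convex function over a rational affine space. The entries of $X^*$ are bounded by $2^b$. The ellipsoid method [24] reaches objective error $N^{-15}2^{-2b-2}$ in polynomial time. By Theorem 1, each entry is then within $2^{-2b-2}$ of its true value, and continued fractions recover it exactly. If a step is infeasible or this rounding fails, we abort. Neither errors nor bit lengths accumulate between steps. ■

## V. Applications

We apply the theorems to three settings suggested by the experiments in [1]. The results of this section are theoretical.

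### A. Synthesized Data

*Corollary 1:* There is an absolute constant $C'$ with the following property. Let $\Omega$ be any mask. Let $M=A\Sigma B^T$, where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ have independent standard Gaussian entries and $\Sigma$ is fixed and invertible.

1. If $r\le k(\Omega)/(C'\log^{C'}N)$, Algorithm 1 returns $M$ with probability at least $1-2N^{-10}$.
2. If $k(\Omega)<r\le\min(m,n)$, every measurable decoder returns $M$ with probability zero.

Moreover,

$$\lfloor k(\Omega)/5\rfloor\le R(\Omega)\le C'\,(k(\Omega)+1)\log^{C'}N. \tag{15}$$

*Proof:* Outside an event of probability $N^{-10}$, all factor vectors have squared length $O(r+\log N)$. Conditioned on this bound, they remain independent and rotationally invariant. After rescaling by a constant, (2) holds with $\rho=O(r+\log N)$. Proposition 1 and Theorem 2 give the first claim.

If $r>k(\Omega)$, then near almost every rank-$r$ matrix, the observation map has constant rank and fibers of positive dimension. A decoder is correct at no more than one point of each fiber. Fubini's theorem gives the second claim.

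The left inequality in (15) is Proposition 1. If the right inequality failed, Theorem 2 would recover Gaussian matrices of rank $k(\Omega)+1$, contradicting the second claim. ■

### B. Structured Masks

Masks that arise in inpainting need not be regular or expanding. A condition on connectivity alone is enough.

*Corollary 2:* Under (2), the conclusion of Theorem 2 holds for every mask with vertex connectivity at least $R^2+R$, where $R=\lceil C\rho\log^CN\rceil$.

*Proof:* In (4), we may assume $|Z|<\min(|S|,|S^c|,R)$. Deleting $Z$ leaves both sides nonempty, and leaves connectivity at least $R^2$. Hence $e_Z\ge R^2$. ■

For Gaussian factors, connectivity $r^2\,\mathrm{polylog}\,N$ therefore suffices. The quadratic order is necessary. Two large, fully observed blocks joined by a matching of $r^2-1$ entries form an $(r^2-1)$-connected mask. It is not completable at rank $r$, because some nonzero $B$ satisfies all the crossing equations in the proof of Proposition 1.

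### C. Recommender System

Under an arbitrary sampling distribution, norm-based learning bounds give approximate predictions, with a sample size that grows with the required precision [25]. In model (2), the predictions can be exact.

*Corollary 3:* Assume (2), with $\rho$ known, and put $D=\lceil C_1\rho\log^{C_1}N\rceil$. Draw $q$ observed positions and one query position independently from any unknown distribution, independently of $M$. By solving at most one problem (5), one can return the queried entry exactly, with failure probability at most

$$\frac{8DN}{q+1}+N^{-10}.$$

*Proof:* Form the graph of distinct positions among all $q+1$ draws. While at least $8DN$ edges remain, find a subgraph of minimum degree at least $8D$ by removing vertices of smaller degree. Apply Proposition 2 to it, and set aside the edges of the resulting expander, whose minimum degree is at least $2D$. Make all choices depend only on the graph.

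If the query position has been observed, return its value. Otherwise, suppose that it belongs to one of the expanders. Deleting this edge changes the normalized adjacency matrix by $O(1/D)$ in spectral norm. Since $c_0$ is small, the remaining edges form a $D$-regular scheme with only single nodes. By Theorem 1, solving (5) recovers the query.

Fewer than $8DN$ positions belong to no expander. By exchangeability, the probability that the query is such a position and occurs only once among the draws is at most $8DN/(q+1)$. ■

## VI. Conclusion

For noiseless matrices with Gaussian factors, we have shown that a sequence of weighted nuclear norm problems recovers, from every mask, all ranks up to a polylogarithmic factor below the algebraic limit. The same argument handles unknown bounded factor distributions and arbitrary spectra. It also characterizes the largest completable rank by a cut condition, up to that factor.

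Several questions remain. The logarithmic exponent is large, and we have not optimized it. The results do not cover noise, or masks that depend on the factors, and the bounds deteriorate as $\rho$ grows. It would also be useful to know whether a thresholding iteration such as that of [1], with suitable row and column weights, can find the sequence of blocks without an explicit plan.
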